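# The asymptotically sharp convergence region of long Mann-averaged sweeps for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The multistep hybrid extragradient method of Ceng et al. performs a sweep of forward-backward steps and then takes a Mann average. Its analysis requires inverse-strong monotonicity. We ask how long the sweep may be when all of its steps use the same convex function or constraint set and the same operator, which is only monotone and $L$-Lipschitz. Let $\nu_1,\dots,\nu_k$ be the step sizes and $\beta$ the weight left on the starting point. When every step is a sufficiently small fraction of the total, the answer is

$$L\sum_i\nu_i<2\pi,\qquad 4\beta\sin^2\Big(\frac L2\sum_i\nu_i\Big)>L^2\sum_i\nu_i^2 .$$

Up to a factor tending to one in the second inequality, these conditions give weak convergence for every solvable problem in a real Hilbert space, and their failure gives divergence for a planar rotation. A regularized version converges strongly to the solution of a hierarchical variational inequality. The main tool is an isoperimetric estimate for the residual at the end of a sweep.

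## 1 Introduction and formulations

### 1.1 Mixed variational inequalities

Fix a real Hilbert space $H$, a closed convex set $C\subset H$, and a proper lower semicontinuous convex function $\varphi:H\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}\varphi\subset C$. Let $A:C\to H$ be monotone and $L$-Lipschitz, where $L>0$. The mixed variational inequality asks for $p\in\operatorname{dom}\varphi$ with

$$\langle Ap,y-p\rangle+\varphi(y)-\varphi(p)\ge0,\quad\forall y\in C.\tag{1.1}$$

For each $\nu>0$, its solution set $\Omega$ is the fixed point set of the forward-backward step

$$\Phi_\nu=(I+\nu\partial\varphi)^{-1}(I-\nu A).$$

If $\varphi$ is the indicator function of $C$, then $\Phi_\nu=P_C(I-\nu A)$. The iterates of $\Phi_\nu$ can diverge for every $\nu$, as they do for a skew operator in the plane. The classical remedy is Korpelevich's extragradient method [1].

### 1.2 Sweeps and systems of variational inequalities

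Given $\nu_1,\dots,\nu_k>0$, we call $W=\Phi_{\nu_k}\cdots\Phi_{\nu_1}$ a *sweep*. For two projected steps, its fixed points describe Verma's system of variational inequalities [2].

The algorithm of Ceng et al. [3] composes an arbitrary finite number of forward-backward steps, forms a Mann combination, and then makes a steepest-descent step. Suppose that all of its blocks describe the same variational inequality and that its strict pseudocontraction is the identity. Its first two stages then reduce to

$$x\longmapsto\beta x+(1-\beta)Wx.\tag{1.2}$$

In [3] the operators in the sweep are inverse-strongly monotone, and every step is nonexpansive. Without that assumption, each step may expand distances, and a single Mann average must compensate for the whole sweep.

### 1.3 Averaged sweeps for monotone operators

In machine learning, (1.2) is known as Lookahead [4, 5]. Local convergence and bilinear games are treated in [5, 6]. Pethick, Xie and Cevher [7] prove global convergence for two unconstrained steps, and for any number of steps under inverse-strong monotonicity. For longer sweeps with a merely monotone operator, they replace the inner steps by extragradient steps.

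The closest work is that of Sanyal et al. [8]. They study the stability of (1.2) on rotations, where $k$ equal small steps lead to the condition $\beta>1/k$. They also state that stability on rotations suffices for unconstrained smooth monotone operators, under a standing normality assumption on the Jacobian. Their argument represents a sweep by a power of one averaged Jacobian, which is not valid for general nonlinear operators. Some restriction on the steps is also necessary. For $k=2$, $\beta=9/10$ and $L\nu_1=L\nu_2=3$, every nonzero planar skew operator of norm at most $L$ is damped, but $A=LI$ gives the multiplier $13/10$.

### 1.4 Hierarchical variational inequalities

Let $F:H\to H$ be Lipschitz and $\eta$-strongly monotone, let $S:H\to H$ be nonexpansive, and let $0\le\gamma<\mu\eta$. As in [3], we also consider the problem of finding $x^*\in\Omega$ with

$$\langle(\mu F-\gamma S)x^*,p-x^*\rangle\ge0,\quad\forall p\in\Omega.\tag{1.3}$$

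The set $\Omega$ is closed and convex, so (1.3) has exactly one solution when $\Omega\ne\emptyset$.

### 1.5 Problem to be considered

**Problem 1.1** For which step sizes and Mann weights does a long averaged sweep converge on every solvable problem (1.1) with a monotone $L$-Lipschitz operator?

Put

$$\sigma=\sum_{i=1}^k\nu_i,\qquad q=\Big(\sum_{i=1}^k\nu_i^2\Big)^{1/2},\qquad\varepsilon=(q/\sigma)^{1/3},$$

and

$$\beta_*=\frac{L^2q^2}{4\sin^2(L\sigma/2)}\quad\text{if }L\sigma<2\pi,\qquad\beta_*=+\infty\quad\text{otherwise}.$$

By a long sweep we mean one with small $\varepsilon$. We always have $\varepsilon^6\le\max_i\nu_i/\sigma$, and $\varepsilon=k^{-1/6}$ for equal steps. The total length $L\sigma$ need not be small.

Theorem 3.1 shows that the critical Mann weight for long sweeps is $(1+O(\varepsilon))\beta_*$, with an absolute constant. Thus nonlinearity, constraints and infinite dimension asymptotically cost nothing in comparison with a planar rotation. For $k$ equal steps and a fixed weight $\beta$, the critical length is

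$$L\sigma=2\pi-\frac{2\pi+o(1)}{\sqrt{\beta k}}.$$

Theorem 3.2 gives strong convergence to the solution of (1.3) in the same range, provided that the outer operator is placed inside the forward steps.

The key estimate bounds the residual at $Wx$ by the chord $\|Wx-x\|$. It extends the regularizing estimates of Brézis [9] and Güler [10] for subdifferentials. It is also a quantitative counterpart, for monotone problems with constraints, of Yorke's lower bound $2\pi/L$ on periods [11]. We combine it with Fukushima's regularized gap function [12]. Adding such a gap to a squared distance is a known device for projection dynamics [13].

## 2 Preliminaries

Replacing $(A,\varphi,\nu_i)$ by $(A/L,\varphi/L,L\nu_i)$ does not change $W$, $\Omega$, $\varepsilon$ or $\beta_*$. In Lemmas 2.1–2.3 we therefore take $L=1$.

For $x,y\in\operatorname{dom}\varphi$, define

$$\Lambda(x,y)=\langle Ax,x-y\rangle+\varphi(x)-\varphi(y),\qquad r(x)=\operatorname{dist}(0,Ax+\partial\varphi(x)),$$

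$$g_\nu(x)=\sup_{y\in\operatorname{dom}\varphi}\Big\{\Lambda(x,y)-\frac{\|x-y\|^2}{2\nu}\Big\}.$$

Here $r(x)=+\infty$ if $\partial\varphi(x)=\emptyset$. Otherwise $\Lambda(x,y)\le r(x)\|x-y\|$. By monotonicity, $\Lambda(x,p)\ge0$ for $p\in\Omega$.

**Lemma 2.1** *Let $\nu>0$, $x\in\operatorname{dom}\varphi$ and $x'=\Phi_\nu x$. Then:*

(a) *$\Phi_\nu$ is $\sqrt{1+\nu^2}$-Lipschitz;*

(b) *$\|x'-x\|\le\nu r(x)$ and $\nu r(x')\le\sqrt{1+\nu^2}\,\|x'-x\|$;*

(c) *the supremum defining $g_\nu(x)$ is attained at $x'$, and*
$$\|x'-y\|^2\le\|x-y\|^2-2\nu\Lambda(x,y)+2\nu g_\nu(x),\quad\forall y\in\operatorname{dom}\varphi;$$

(d) *$\|x'-x\|^2\le2\nu g_\nu(x)\le\nu^2r(x)^2$;*

(e) *if $x_n\in\operatorname{dom}\varphi$, $x_n\rightharpoonup p$ and $\Phi_\nu x_n-x_n\to0$, then $p\in\Omega$.*

*Proof* The map $I-\nu A$ is $\sqrt{1+\nu^2}$-Lipschitz and the resolvent is nonexpansive, which gives (a). If $v\in Ax+\partial\varphi(x)$, then $x=(I+\nu\partial\varphi)^{-1}(x-\nu Ax+\nu v)$. Moreover,
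$$(I-\nu A)x-(I-\nu A)x'\in\nu(Ax'+\partial\varphi(x')).$$
These two facts give (b).

The function in the supremum is $1/\nu$-strongly concave with maximizer $x'$, which gives (c). For (d), take $y=x$ in (c), and use $\Lambda(x,y)\le r(x)\|x-y\|$ in the definition of $g_\nu$.

For (e), put $y_n=\Phi_\nu x_n$. Then $y_n\rightharpoonup p$, $r(y_n)\to0$, and for $y\in\operatorname{dom}\varphi$,
$$\langle Ay,y_n-y\rangle+\varphi(y_n)-\varphi(y)\le\Lambda(y_n,y)\le r(y_n)\|y_n-y\|.$$
Hence $\langle Ay,p-y\rangle+\varphi(p)-\varphi(y)\le0$. Replace $y$ by $p+t(y-p)$, use convexity, divide by $t$, and let $t\downarrow0$. This yields (1.1). □

For a sweep starting at $x\in\operatorname{dom}\varphi$, write $z_0=x$, $z_i=\Phi_{\nu_i}z_{i-1}$ and $d_i=z_i-z_{i-1}$. Then

$$-d_i/\nu_i-Az_{i-1}\in\partial\varphi(z_i).\tag{2.1}$$

**Lemma 2.2** *Suppose that all $\nu_i<2$, and put $\theta_i=\arctan\frac{\nu_i}{2-\nu_i}$. If $\Theta=\sum_i\theta_i<\pi$, then*

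$$\Lambda(x,Wx)\ge\tfrac12\cot\Theta\,\|Wx-x\|^2,\quad\forall x\in\operatorname{dom}\varphi.$$

*Proof* For $y,z\in C$, let $\mathcal I(y,z)=\int_0^1\langle A(y+t(z-y)),z-y\rangle\,dt$. The circulation of $A$ around a triangle in $C$ is at most twice its area in absolute value. Indeed, the component of $A$ in the plane of the triangle is $1$-Lipschitz. Its curl is therefore bounded by $2$ almost everywhere, and Green's formula applies. For a degenerate triangle the circulation is zero.

Put $f_i=\|z_i-x\|$. Let $\psi_i\in[0,\pi]$ be the angle between $z_{i-1}-x$ and $z_i-x$, chosen arbitrarily if either vector vanishes. Then

$$\mathcal I(z_{i-1},z_i)\ge\mathcal I(x,z_i)-\mathcal I(x,z_{i-1})-f_{i-1}f_i\sin\psi_i.$$

By (2.1) and the Lipschitz condition,

$$\varphi(z_{i-1})-\varphi(z_i)\ge\frac{\|d_i\|^2}{\nu_i}+\langle Az_{i-1},d_i\rangle\ge\tfrac12\cot\theta_i\,\|d_i\|^2+\mathcal I(z_{i-1},z_i),$$

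because $1/\nu_i-1/2=\frac12\cot\theta_i$. Monotonicity gives $\mathcal I(x,z_k)\ge\langle Ax,z_k-x\rangle$. Summing and using the law of cosines, we obtain

$$\begin{aligned}2\Lambda(x,z_k)&\ge\sum_i\Big[\cot\theta_i(f_{i-1}^2+f_i^2)-2f_{i-1}f_i(\cot\theta_i\cos\psi_i+\sin\psi_i)\Big]\\&\ge\sum_i\Big[\cot\theta_i(f_{i-1}^2+f_i^2)-\frac{2f_{i-1}f_i}{\sin\theta_i}\Big].\end{aligned}$$

If $\alpha,\theta>0$ and $\alpha+\theta<\pi$, then $\cot\alpha+\cot\theta$ and $\cot\theta-\cot(\alpha+\theta)$ are positive and have product $1/\sin^2\theta$. Hence, for real $f$ and $h$,

$$f^2\cot\alpha+(f^2+h^2)\cot\theta-\frac{2fh}{\sin\theta}\ge h^2\cot(\alpha+\theta).$$

Since $f_0=0$, induction shows that the last sum is at least $f_k^2\cot\Theta$. □

**Lemma 2.3** *If $\sigma<2\pi$ and $q\le2\sin(\sigma/2)$, then*

$$4(1-40q)\sin^2(\sigma/2)\,r(Wx)^2\le\|Wx-x\|^2,\quad\forall x\in\operatorname{dom}\varphi.$$

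*Proof* We may assume $q<1/40$. Then $\nu_j/2\le\theta_j\le(\nu_j+\nu_j^2)/2\le\nu_j$. Put

$$\Theta_j=\sum_{i>j}\theta_i,\qquad D_j=\|z_k-z_j\|,\qquad\chi_j=\frac{\nu_j^2}{\sin\Theta_{j-1}}.$$

Since $|\Theta_0-\sigma/2|\le q^2/2$, the hypothesis gives

$$\pi-\Theta_0\ge q/4,\qquad\sin\Theta_0\ge(1-q)\sin(\sigma/2).\tag{2.2}$$

Let $s_j=\nu_j+\dots+\nu_k$. The indices with $s_j\le q$ contribute at most $q$ to $\sum_j\nu_j^2/s_j$, and so do the remaining indices. Since $\Theta_{j-1}\ge s_j/2$, it follows that

$$\sum_{j=1}^k\chi_j\le\frac\pi2\sum_{j=1}^k\Big(\frac{\nu_j^2}{\Theta_{j-1}}+\frac{\nu_j^2}{\pi-\Theta_0}\Big)\le4\pi q<\frac13.\tag{2.3}$$

We now keep the endpoint $z_k$ fixed and move the starting point backwards. Fix $1\le j<k$, and put $w=z_k-z_j$ and $c_j=\frac{\nu_j}2\cot\Theta_j$. Lemma 2.2 for the last $k-j$ steps, followed by (2.1), gives

$$c_jD_j^2\le\nu_j\Lambda(z_j,z_k)\le\langle d_j,w\rangle+\nu_j\|d_j\|D_j.\tag{2.4}$$

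Let $\rho=\sin\Theta_{j-1}/\sin\Theta_j$. The addition formula and the bound $|1/\rho-1|\le\nu_j/\sin\Theta_{j-1}$ yield

$$1+c_j=\frac{\nu_j}2+\Big(1-\frac{\nu_j}2\Big)\frac\rho{\cos\theta_j}\ge\rho\Big(1-\frac{\chi_j}2\Big)>0.$$

Also $2|c_j|\nu_j\le\rho\chi_j$ and $\nu_j^2\le\chi_j$. Subtract $2(1+c_j)$ times the nonnegative difference of the outer terms of (2.4) from $D_{j-1}^2=\|w+d_j\|^2$, and then minimize over $\|d_j\|$. This gives

$$\begin{aligned}D_{j-1}^2&\ge(1+2c_j+2c_j^2)D_j^2+\|d_j\|^2-2\big(|c_j|+(1+c_j)\nu_j\big)\|d_j\|D_j\\&\ge(1+c_j)\big[(1+c_j)(1-\nu_j^2)-2|c_j|\nu_j\big]D_j^2\\&\ge\rho^2(1-3\chi_j)D_j^2.\end{aligned}$$

For the last step, $\nu_k/\sin\theta_k\ge2-\nu_k$ and $\chi_k\ge\nu_k$, so

$$\frac{D_{k-1}^2}{\sin^2\Theta_{k-1}}\ge4(1-3\chi_k)\frac{\|d_k\|^2}{\nu_k^2}.$$

Chaining these inequalities and using (2.2), (2.3) and Lemma 2.1(b), we get

$$D_0^2\ge4(1-12\pi q)(1-q)^2(1-q^2)\sin^2(\sigma/2)\,r(z_k)^2.$$

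Since $12\pi+2+q<40$, the assertion follows. □

The limiting form of this estimate is exact.

**Corollary 2.1** *Let $A:H\to H$ be monotone and $L$-Lipschitz. Let $w$ be the semigroup solution of $-w'\in Aw+\partial\varphi(w)$ with $w(0)=x\in\overline{\operatorname{dom}\varphi}$. Then*

$$r(w(t))\le\frac{L\,\|w(t)-x\|}{2\sin(Lt/2)},\qquad0<t<2\pi/L.$$

*Equality holds for $\varphi=0$ and a planar skew operator of norm $L$.*

*Proof* The operator $A+\partial\varphi$ is maximal monotone. Denote its resolvent by $J_\nu$, and take $k$ steps of size $\nu=t/k$. Then $z_i=J_\nu(z_{i-1}+\nu(Az_i-Az_{i-1}))$. If $r(x)<\infty$, Lemma 2.1(b) therefore gives $\|Wx-J_\nu^kx\|=O(1/k)$.

The exponential formula [9] states that $J_{t/k}^kx\to w(t)$. Since $r$ is lower semicontinuous, the rescaled Lemma 2.3 proves the estimate for such $x$. It extends to all $x$ because $\operatorname{dom}\partial\varphi$ is dense in $\operatorname{dom}\varphi$ and the semigroup is nonexpansive. The equality case is uniform circular motion. □

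**Lemma 2.4** ([14]) *Let $E_n\ge0$ and $E_{n+1}\le(1-a_n)E_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $E_n\to0$.*

## 3 Algorithms and convergence results

We first treat the averaged sweep itself and then the hierarchical problem.

**Algorithm 3.1** Choose $x_0\in\operatorname{dom}\varphi$ and weights $0<\beta_n\le b<1$. Set

$$x_{n+1}=\beta_nx_n+(1-\beta_n)Wx_n,\quad n\ge0.$$

**Theorem 3.1** *There are absolute constants $\varepsilon_0,c>0$ such that the following hold for every sweep with $\varepsilon\le\varepsilon_0$.*

(a) *If $\Omega\ne\emptyset$ and $\beta_n\ge(1+c\varepsilon)\beta_*$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Omega$, and $\sum_nr(Wx_n)^2<\infty$.*

(b) *Suppose that $\beta_n\le(1-\varepsilon)\beta_*$ for all $n$, which is automatic when $L\sigma\ge2\pi$. Then there is a skew linear operator $A$ on $\mathbb R^2$ with $0<\|A\|\le L$ such that, for $\varphi=0$ and every $x_0\ne0$, we have $\|x_n\|\to\infty$.*

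*Proof* Normalize $L=1$. All constants in $O(\cdot)$ are absolute, and $\varepsilon_0$ is decreased finitely many times. In Steps 1–4 we have $\beta_*<1$, so $\sigma<2\pi$ and $q<2\sin(\sigma/2)$.

Let $s$ be the first index for which $\tau:=\nu_1+\dots+\nu_s\ge\varepsilon^2\sigma$. Since $q=\varepsilon^3\sigma$ and $\nu_i\le q$,

$$q/\varepsilon\le\tau\le2q/\varepsilon,\qquad q=O(\varepsilon^3),\qquad\tau=O(\varepsilon^2).\tag{3.1}$$

Put $U=\Phi_{\nu_s}\cdots\Phi_{\nu_1}$ and $u(x)=\|Ux-x\|/\tau$. Fix $x\in\operatorname{dom}\varphi$, and write

$$z=Wx,\qquad D=\|z-x\|,\qquad R=r(z),\qquad G_i=g_{\nu_i}(z_{i-1}).$$

Lemma 2.3 applies to $W$. It also applies to $U$, since $q\le\varepsilon\tau\le2\sin(\tau/2)$. Hence

$$q^2R^2\le(1+O(\varepsilon))\beta_*D^2,\qquad r(z_s)^2\le(1+O(\varepsilon))u(x)^2.\tag{3.2}$$

**Step 1.** We show that, for a suitable absolute constant $a>0$, the nonnegative function

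$$\Gamma(x)=2(1+a\varepsilon^2)q\,g_\tau(x)+(1+a\varepsilon)q^2u(x)^2$$

satisfies

$$\sum_{i=1}^k\|d_i\|^2\le2\sum_{i=1}^k\nu_iG_i\le(1-\varepsilon^2)\Gamma(x)-e^{-q^2}q\tau R^2.\tag{3.3}$$

The first inequality is Lemma 2.1(d). Put $G=\sum_{i\le s}G_i$ and $P=\sum_{i\le s}\|d_i\|^2/\nu_i$, so that $P\le2G$. By Lemma 2.1(c),

$$G=\Lambda(x,z_s)-\frac P2+\sum_{i\le s}\langle Ax-Az_{i-1},d_i\rangle.$$

The Cauchy–Schwarz inequality gives $(\sum_{i\le s}\|d_i\|)^2\le\tau P$. Thus the first two terms together are at most $g_\tau(x)$, and the last sum is at most $\tau P/2$. Consequently,

$$(1-\tau)G\le g_\tau(x).$$

Let $R_-^2=e^{-q^2}R^2$. Repeated use of Lemma 2.1(b) shows that $R_-\le r(z_s)$ and $R_-\le\|d_i\|/\nu_i$ for all $i$. In particular, $2G_i-\nu_iR_-^2\ge0$. For $i\le s$ it follows that

$$2\nu_iG_i\le\nu_i^2r(z_s)^2+q(2G_i-\nu_iR_-^2).$$

For $i>s$, Lemma 2.1(b) and (d) give $2\nu_iG_i\le e^{q^2}\nu_i^2r(z_s)^2$. Summing, we obtain

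$$2\sum_i\nu_iG_i\le\frac{2q}{1-\tau}g_\tau(x)+e^{q^2}q^2r(z_s)^2-q\tau R_-^2.$$

By (3.1) and (3.2), this implies (3.3) once $a$ is large enough. We fix such an $a$.

**Step 2.** Let $\beta_*\le\beta<1$, $t=1-\beta$ and $y=\beta x+tz$. We show that

$$\Gamma(y)\le\beta\Gamma(x)+t\big[(1+a\varepsilon^2)q\tau R^2+(\beta_*+O(\varepsilon)\beta)D^2\big].\tag{3.4}$$

The map $U$ is $2$-Lipschitz, so $qu$ is $3\varepsilon$-Lipschitz. Comparing $y$ with $x$ and with $z$, with respective weights $\beta$ and $t$, gives

$$qu(y)\le\beta\,qu(x)+t\big(qu(z)+6\varepsilon\beta D\big).$$

Lemma 2.1(b) gives $u(z)\le e^{q^2/2}R$. By convexity of the square and (3.2),

$$q^2u(y)^2\le\beta q^2u(x)^2+t(\beta_*+O(\varepsilon)\beta)D^2.\tag{3.5}$$

Next put $w=\Phi_\tau y$. Convexity of $\varphi$ and the Lipschitz condition give

$$\Lambda(y,w)\le\beta\Lambda(x,w)+t\Lambda(z,w)+\beta tD(\|x-w\|+\|z-w\|).$$

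We also have

$$\|y-w\|^2=\beta\|x-w\|^2+t\|z-w\|^2-\beta tD^2$$

and $\|z-w\|\le\|z-\Phi_\tau z\|+\|\Phi_\tau z-\Phi_\tau y\|\le\tau R+2D$. Therefore

$$g_\tau(y)\le\beta g_\tau(x)+tg_\tau(z)+\beta t\Big(\frac{D^2}{2\tau}+2\tau RD+5D^2\Big).$$

Use $2g_\tau(z)\le\tau R^2$, $qR=O(D)$ and (3.1) to obtain

$$2qg_\tau(y)\le2\beta qg_\tau(x)+t\big(q\tau R^2+O(\varepsilon)\beta D^2\big).$$

Together with (3.5), this proves (3.4).

**Step 3.** We show that, for a suitable absolute $c$, every $\beta\in[(1+c\varepsilon)\beta_*,1)$ and every $p\in\operatorname{dom}\varphi$ satisfy

$$\|y-p\|^2+\Gamma(y)\le\|x-p\|^2+(1-t\varepsilon^2)\Gamma(x)-2t\sum_i\nu_i\Lambda(z_{i-1},p).\tag{3.6}$$

Sum Lemma 2.1(c) along the sweep and expand the squared norm of the convex combination. This gives

$$\|y-p\|^2\le\|x-p\|^2-2t\sum_i\nu_i\Lambda(z_{i-1},p)+2t\sum_i\nu_iG_i-\beta tD^2.$$

Insert (3.3) and add (3.4). The terms containing $R$ nearly cancel, since

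$$(1+a\varepsilon^2-e^{-q^2})q\tau R^2=O(\varepsilon)q^2R^2=O(\varepsilon)\beta D^2.$$

We obtain (3.6) with an additional term $t(\beta_*-\beta+c_1\varepsilon\beta)D^2$ on the right, where $c_1>0$ is absolute. This term is nonpositive if $c=2c_1$ and $c\varepsilon_0\le1$.

**Step 4.** We prove (a). The function $\Gamma$ does not depend on $\beta$ or $p$. For $p\in\Omega$, (3.6) shows that $\|x_n-p\|^2+\Gamma(x_n)$ decreases by at least $(1-b)\varepsilon^2\Gamma(x_n)$ at step $n$. Hence $\sum_n\Gamma(x_n)<\infty$, and $\|x_n-p\|$ converges for every $p\in\Omega$.

By (3.3), $\Phi_{\nu_1}x_n-x_n\to0$. All weak cluster points thus belong to $\Omega$ by Lemma 2.1(e), and Opial's lemma gives weak convergence. Finally, (3.3) and Lemma 2.1(b) give $r(Wx_n)^2\le2\Gamma(x_n)/\nu_k^2$.

**Step 5.** We prove (b). Identify $\mathbb R^2$ with $\mathbb C$, and let $Ax=\mathrm i\omega x$ with $\omega=\min\{1,2\pi/\sigma\}$. Then $W$ is multiplication by $w=\prod_j(1-\mathrm i\omega\nu_j)$. Put $h=\omega q$, so that $h\le2\pi\varepsilon^3\le\varepsilon/4$. Expanding $|w|^2$, and comparing $w$ with an exponential factor by factor, we find

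$$|w|^2\ge1+h^2,\qquad|w-e^{-\mathrm i\omega\sigma}|\le\tfrac12h^2e^{h^2/2}\le h^2.$$

With the convention $\beta_n/\infty=0$, it follows that

$$\sqrt{\beta_n}\,|w-1|\le h\big(\sqrt{\beta_n/\beta_*}+h\big)\le h(1-\varepsilon/4).$$

Thus

$$|\beta_n+(1-\beta_n)w|^2=1+(1-\beta_n)\big(|w|^2-1-\beta_n|w-1|^2\big)\ge1+(1-b)h^2\varepsilon/4,$$

and $\|x_n\|$ grows geometrically. □

For equal steps and a constant weight, the theorem determines the critical length to second order.

**Corollary 3.1** *Fix $\beta,\delta\in(0,1)$, and let $\beta_n=\beta$ and $\nu_1=\dots=\nu_k=\nu$. For all $k\ge k_0(\beta,\delta)$, Algorithm 3.1 converges weakly to a solution of every solvable problem (1.1) if*

$$k\nu L\le2\pi\Big(1-\frac{1+\delta}{\sqrt{\beta k}}\Big).$$

*It diverges for some planar skew operator if*

$$k\nu L\ge2\pi\Big(1-\frac{1-\delta}{\sqrt{\beta k}}\Big).$$

*Proof* Here $\varepsilon=k^{-1/6}$. With $T=k\nu L$, the quantity $\beta_*=T^2/(4k\sin^2(T/2))$ is increasing on $(0,2\pi)$. At $T=2\pi(1-(1\pm\delta)/\sqrt{\beta k})$ it tends to $\beta/(1\pm\delta)^2$. Apply Theorem 3.1. □

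For problem (1.3), we insert the outer operator of [3] into the forward steps, in the manner of iterative regularization [15].

**Algorithm 3.2** Let $F,S,\mu,\gamma$ be as in Section 1.4, and let $V:H\to H$ be a contraction. Choose $\lambda_n>0$ and $\alpha_n\in[0,1]$, and put

$$B_n=\mu F-\gamma\big(\alpha_nV+(1-\alpha_n)S\big).$$

Let $W_n$ be the sweep with $A$ replaced by $A+\lambda_nB_n$. Starting from $x_0\in\operatorname{dom}\varphi$, set

$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_nx_n,\quad n\ge0.$$

**Theorem 3.2** *Let $\Omega\ne\emptyset$, and suppose that*

(i) *$\varepsilon\le\varepsilon_0$, $\inf_n\beta_n>(1+c\varepsilon)\beta_*$ and $\beta_n\le b<1$;*

(ii) *$\alpha_n\to0$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.*

*Then the sequence generated by Algorithm 3.2 converges strongly to the solution $x^*$ of (1.3).*

*Proof* The operators $B_n$ are uniformly Lipschitz and $m$-strongly monotone, where $m=\mu\eta-\gamma>0$. By continuity, (i) remains true when $L$ is replaced by a slightly larger $L'$. For large $n$, both $A$ and $A+\lambda_nB_n$ are monotone and $L'$-Lipschitz. Rescale so that $L'=1$, dividing $\lambda_n$ by the same factor as $A$. Let $\Gamma$ and $\Gamma_n$ be the functions constructed in the preceding proof for these two operators.

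Below, $n$ is large, and $K$ denotes constants independent of $n$.

**Step 1.** We show that

$$\big|\sqrt{\Gamma_n(x)}-\sqrt{\Gamma(x)}\big|\le K\lambda_n(1+\|x-x^*\|).\tag{3.7}$$

Suppose that $Ax$ is changed by a vector $v$. By Lemma 2.1(c) and (d), the new gap is at most

$$g_\tau(x)+\|v\|\,\|x-\Phi_\tau x\|+\frac\tau2\|v\|^2\le\Big(\sqrt{g_\tau(x)}+\sqrt{\tau/2}\,\|v\|\Big)^2.$$

The same bound holds with the two operators interchanged.

Their forward-backward steps are uniformly Lipschitz and differ at a point $z$ by at most $\nu_i\lambda_n\|B_nz\|$. Corresponding points of the two sweeps from $x$ therefore differ by at most $K\lambda_n(1+\|x-x^*\|)$. This controls the change in $u$ and proves (3.7). It also shows that $\|x_{n+1}-x^*\|\le K(1+\|x_n-x^*\|)$.

**Step 2.** We derive a scalar recursion. Put

$$\zeta=(1-b)\varepsilon^2/3,\qquad E_n=\|x_n-x^*\|^2+(1-\zeta)\Gamma(x_n),\qquad h_n=(1-\beta_n)\sigma\lambda_n.$$

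Let $z_i$ now denote the points of the sweep $W_n$ from $x_n$. By (3.7) and Young's inequality,

$$|\Gamma_n(x)-\Gamma(x)|\le\zeta\Gamma(x)+K\lambda_n^2(1+\|x-x^*\|^2).$$

Apply (3.6) to $A+\lambda_nB_n$ with $p=x^*$. Since $\Lambda(z_{i-1},x^*)\ge0$ for the operator $A$, we get

$$E_{n+1}\le E_n-\zeta\Gamma(x_n)-2(1-\beta_n)\lambda_n\sum_i\nu_i\langle B_nz_{i-1},z_{i-1}-x^*\rangle+K\lambda_n^2(1+E_n).$$

Let $\delta_n=\max_i\|z_i-x_n\|$. By (3.3),

$$\delta_n^2\le k\Gamma_n(x_n)\le K\Gamma(x_n)+K\lambda_n^2(1+E_n).$$

Strong monotonicity gives

$$\langle B_nz_i,z_i-x^*\rangle\ge\frac m2\|x_n-x^*\|^2+\langle B_nx^*,x_n-x^*\rangle-K(\delta_n+\delta_n^2).$$

By Young's inequality, the resulting error $K\lambda_n(\delta_n+\delta_n^2)$ is at most $\frac\zeta2\Gamma(x_n)+K\lambda_n^2(1+E_n)$. Moreover, $h_n$ is comparable to $\lambda_n$, so eventually $mh_n\le\zeta/4$ and $K\lambda_n^2\le mh_n/2$. It follows that

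$$E_{n+1}\le(1-mh_n/2)E_n+h_n\xi_n,\tag{3.8}$$

where

$$\xi_n=2\langle B_nx^*,x^*-x_n\rangle+K\lambda_n-\frac{\zeta\,\Gamma(x_n)}{4h_n}.$$

**Step 3.** We show that $E_n\to0$. Since $\xi_n\le mE_n/4+K$, (3.8) implies that $\{E_n\}$ is bounded.

Suppose that $\xi_n$ stays above a positive constant along a subsequence. Along it, $\Gamma(x_n)\le Kh_n\to0$. By (3.3) and Lemma 2.1(e), a further subsequence of $\{x_n\}$ converges weakly to some $p\in\Omega$. Along that subsequence,

$$\limsup\xi_n\le2\langle(\mu F-\gamma S)x^*,x^*-p\rangle\le0,$$

which is a contradiction. Hence $\limsup_n\xi_n\le0$, and Lemma 2.4 applied to (3.8) completes the proof. □

**Remark 3.1** The outer step cannot in general be left after the sweep, where it stands in [3]. Take $H=\mathbb R^2$ and $A(s,t)=(-t,s)$, and let $\varphi$ be the indicator of $C=\{t\ge0\}$. Then $\Omega=\{(s,0):s\ge0\}$. On the convex cone $\{0\le t\le\nu_1s\}$, we have $W(s,t)=(s+\nu_1t,0)$.

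Put $v=(1,\nu_1)$, $\mu F=I$, $\gamma=1/2$ and $S=V\equiv2v$, so that $x^*=(1,0)$. The scheme of [3] becomes

$$x_{n+1}=\lambda_nv+(1-\lambda_n)\big(\beta_nx_n+(1-\beta_n)Wx_n\big),\qquad\lambda_n\in(0,1].$$

Starting from $x_0=v$, it stays in the cone and preserves $s+\nu_1t=1+\nu_1^2$. It therefore cannot converge to $x^*$.

**Remark 3.2** The subdifferential cannot be replaced by an arbitrary maximal monotone operator. On $\mathbb C$, take $Ax=\mathrm iLx$ and replace $\partial\varphi$ by $x\mapsto-\mathrm i\omega x$. As $\omega\uparrow L$, the multiplier of the sweep satisfies

$$\operatorname{Re}\prod_j\frac{1-\mathrm i\nu_jL}{1-\mathrm i\nu_j\omega}=1+(L-\omega)\sum_j\frac{L\nu_j^2}{1+L^2\nu_j^2}+O((L-\omega)^2).$$

This exceeds $1$ for $\omega$ close to $L$, so every Mann average with $\beta<1$ expands. A similar example for the extragradient method is given in [16].

**Remark 3.3** The constants $c$ and $\varepsilon_0$, and the exponent $1/3$ in the definition of $\varepsilon$, have not been optimized. The theorems do not determine the exact convergence region of a short sweep, such as one with $k=2$.
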